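\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\Badd}{B_{\rm add}}
\newcommand{\CA}{\mathcal C_A}
\newcommand{\CG}{\mathcal C_G}

\title{Nested-dissection lower bounds for Robust Galerkin Multigrid and Spectral Coarse Grids in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral coarse grids give convergence bounds that do not depend on the coefficients of a problem, but these bounds say nothing about the size of the hierarchy.
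This paper determines that size for two classes of three-dimensional finite-element matrices \(A=G^\top G\) with \(n\) unknowns.
Size counts the entries in the dense block rows used for smoothing, ignoring cancellation in the Gram products.
For point smoothers this is the usual structural operator count.

First, for lowest-order \(H(\operatorname{curl})\) and \(H(\operatorname{div})\) problems with constant coefficients, we show that the least-squares algebraic-multigrid domain-decomposition (LS-AMG-DD) solver has size \(\Omega(n^{4/3})\) for all nested aggregates, once the derivative term is large relative to the product of the spectral cutoffs.
Second, we construct an isotropic two-phase elastic material on a uniform grid, with contrast polynomial in \(n\), for which \emph{every} Galerkin hierarchy needs size \(\Omega(n^{4/3})\) to halve the error within \(n^2\) nonexpansive additive or multiplicative Schwarz steps.
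The interpolation, the blocks, and the number of levels are arbitrary.
LS-AMG-DD attains \(O(n^{4/3})\), so both bounds are sharp and equal the fill of nested dissection.
With graded moduli of exponential contrast, we also bound the number of conjugate gradient iterations from below in terms of the size of the coarse Gram factors.
\end{abstract}

\noindent\textbf{Key words.} Algebraic multigrid, spectral coarse spaces, operator complexity, lower bounds, high-contrast elasticity, nested dissection

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65N30, 65N55, 65Y20

\section{Introduction}

A multilevel solver for sparse symmetric positive definite (SPD) systems is expected to be robust in the coefficients and to cost about as much as a few matrix-vector products.
Spectral variants of algebraic multigrid (AMG) and domain decomposition (DD) obtain the first property by placing local eigenvectors in the coarse space \cite{amge,geneo,aldaas}.
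The number of such vectors, and the coupling between them, are known only after the setup.
For scalar diffusion, graph-based preconditioners show that robustness is compatible with nearly linear cost \cite{bhv,st}.
One would like the same to hold for systems such as Maxwell's equations and elasticity.

The least-squares algebraic-multigrid domain-decomposition (LS-AMG-DD) solver \cite{lsamgdd} pursues both properties for matrices with a sparse Gram representation \(A=G^\top G\), which conforming finite elements provide \cite{conforming}.
Krzysik, Southworth, and Al Daas \cite{source} proved that its coarse space has a weak approximation property (WAP) in a block-Jacobi norm, with constant at most the spectral cutoff.
This settles two-level robustness and leaves two questions about cost.
Does the solver have low complexity on problems where low complexity is known to be possible?
And could a better interpolation make it possible on all standard finite-element problems?

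Here we answer both questions negatively in three dimensions, with the sharp exponent.
We measure a hierarchy by a count \(\CA\) of the entries in the block rows used for smoothing, ignoring cancellation in the Gram products.
For point smoothers, \(\CA/n\) is of the order of the structural operator complexity.

Our first result, Theorem~\ref{thm:derham}, concerns LS-AMG-DD with arbitrary nested aggregates on the lowest-order \(H(\operatorname{curl})\) and \(H(\operatorname{div})\) problems, with mesh size \(h\) and constant derivative weight \(\alpha\).
If the cutoffs satisfy \(\prod_\ell 6\tau_\ell\le c\alpha h^{-2}\), then \(\CA\ge cn^{4/3}\).
For fixed \(\alpha\) and bounded cutoffs, \(\CA/n\) still grows like a power of \(n\) if each level at least halves the number of aggregates.
The cause is the block-Jacobi WAP itself.
Geometric multigrid solves these problems robustly with linear complexity \cite{afw,hiptmair}.

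Our main result, Theorem~\ref{thm:main}, concerns all Galerkin hierarchies.
There is an arrangement of stiff and soft isotropic voxels, with stiffness ratio \(\kappa\), such that every hierarchy with \(\CA<cn^{4/3}\) has additive condition number at least \(\kappa/n^C\).
A corresponding bound holds for every cycle of nonexpansive additive or multiplicative Schwarz steps.
Since LS-AMG-DD attains \(\CA=O(n^{4/3})\), it is worst-case optimal in this class for high-contrast elasticity.
Theorem~\ref{thm:cg} treats conjugate gradient acceleration.
It uses a second size measure, a mild assumption on the preconditioner, and many materials with exponential contrast.

Section~\ref{sec:prelim} defines the hierarchies and their size.
Section~\ref{sec:general} proves two algebraic lower bounds, which Section~\ref{sec:concrete} applies to finite-element problems.
Section~\ref{sec:compare} discusses earlier work, and Section~\ref{sec:conclusion} lists what the results do not cover.

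\section{Preliminaries}\label{sec:prelim}

Throughout, \(G\in\mathbb R^{m\times n}\) has full column rank and \(A=G^\top G\).
Unmarked norms are Euclidean.
The positive constants \(c,C\) may change between occurrences.
They do not depend on \(n\), \(\alpha\), \(\kappa\), or the hierarchy.

\subsection{Background on Galerkin hierarchies}\label{sec:hier}

Let \(P_0,\dots,P_{L-1}\) be interpolation matrices of full column rank, and set
\[
Q_0:=I,\qquad Q_\ell:=P_0\cdots P_{\ell-1},\qquad G_\ell:=GQ_\ell,\qquad A_\ell:=G_\ell^\top G_\ell .
\]
A \emph{block} \(b\) is a level \(\ell\) together with a nonempty set \(\Omega_b\) of degrees of freedom (DOFs) on that level.
With \(R_b\) the Boolean restriction to \(\Omega_b\), define
\[
V_b:=\range(Q_\ell R_b^\top),\qquad
B_b:=Q_\ell R_b^\top(R_bA_\ell R_b^\top)^{-1}R_bQ_\ell^\top .
\]
Then \(B_bA\) is the \(A\)-orthogonal projector onto \(V_b\).
A \emph{Galerkin hierarchy} consists of the \(P_\ell\) and any finite collection of blocks.
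We write \(n_{\rm blk}\) for the number of blocks and \(\Badd:=\sum_bB_b\).
The hierarchy may depend on \(A\) in any way.

\begin{definition}[Size]
For a block \(b\) on level \(\ell\), let \(\mathfrak R_b\) be the set of rows of \(G_\ell\) with a nonzero in some column of \(\Omega_b\).
Let \(\Omega_b^+\supseteq\Omega_b\) be the set of columns of \(G_\ell\) with a nonzero in some row of \(\mathfrak R_b\).
Define
\[
\CA:=\sum_b|\Omega_b|\,|\Omega_b^+|,\qquad \CG:=\sum_b|\Omega_b|\,|\mathfrak R_b| .
\]
\end{definition}

If every DOF on every level is relaxed by itself, then \(\CA=\sum_\ell\nnz(|G_\ell|^\top|G_\ell|)\) and \(\CG=\sum_\ell\nnz(G_\ell)\).
If blocks have at most \(k\) DOFs and each DOF lies in at most \(k'\) blocks, then \(\CA\) and \(\CG\) are at most \(kk'\) times these sums.
Sparse Cholesky factorization is a hierarchy that relaxes and eliminates one DOF per level, and for it \(\CA\) is at most the size of the symbolic factor.
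A sparse direct coarse solve can be represented in the same way.
We charge nothing for setup or interpolation.

A \emph{Schwarz step} has error propagator \(I-U\), where \(U=\sum_b\zeta_bB_bA\), \(\zeta_b\ge0\), and \(\|I-U\|_A\le1\).
A \emph{cycle with \(t\) steps} is a product \(E=(I-U_t)\cdots(I-U_1)\).
This includes V-, W-, and F-cycles with Gauss--Seidel, multiplicative Schwarz, or convergent damped Jacobi and additive Schwarz smoothing \cite{xu}.
The following comparison is of a standard type.

\begin{lemma}\label{lem:cycle}
Every cycle with \(t\) steps satisfies \(((I-E)\bm v,\bm v)_A\le6t^2(\Badd A\bm v,\bm v)_A\) for all \(\bm v\).
In particular, \(\|E\|_A\ge1-6t^2\lambda_{\min}(\Badd A)\).
\end{lemma}

\begin{proof}
Put \(q:=(\Badd A\bm v,\bm v)_A\).
Each \(U_j\) is \(A\)-self-adjoint with spectrum in \([0,2]\), so its weights are at most \(2\).
Hence \((U_j\bm v,\bm v)_A\le2q\) and \(\|U_j\bm v\|_A^2\le4q\).
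The identity \(I-E=\sum_j(I-U_t)\cdots(I-U_{j+1})U_j\) gives
\[
((I-E)\bm v,\bm v)_A=\sum_j(U_j\bm v,\bm u_j)_A,\qquad
\bm u_j:=(I-U_{j+1})\cdots(I-U_t)\bm v .
\]
The same identity gives \(\|\bm v-\bm u_j\|_A\le2t\sqrt q\).
Each term of the sum is therefore at most \(2q+4tq\le6tq\).
\end{proof}

\subsection{Background on LS-AMG-DD}\label{sec:lsamgdd}

On level \(\ell\), LS-AMG-DD partitions the DOFs into aggregates \(\omega_i\).
Let \(A_i\) be the principal submatrix of \(A_\ell\) on \(\omega_i\).
Take the squared residuals of the rows of \(G_\ell\) that touch \(\omega_i\), and divide each by the number of aggregates that its row touches.
Minimizing their sum over the DOFs outside \(\omega_i\) defines a semidefinite matrix \(\widetilde S_i\preceq A_i\).
The solver discards the eigenvectors of \(A_i\bm u=\lambda\widetilde S_i\bm u\) with \(\lambda\le\tau_\ell\), where \(\tau_\ell\ge1\) is the cutoff.
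The remaining ones, including \(\ker\widetilde S_i\), form the \(i\)th diagonal block of \(P_\ell\).
Each aggregate is contained in its own smoothing block, and the last level is a single aggregate.

Let \(\Pi_i\) be the \(A_i\)-orthogonal projector onto the retained space.
We use two results from \cite[Sections 3.2 and 4.1]{source}.
The first is the block-Jacobi WAP,
\begin{equation}\label{eq:wap}
\sum_i\|(I-\Pi_i)R_{\omega_i}\bm v\|_{A_i}^2\le\tau_\ell\|\bm v\|_{A_\ell}^2 .
\end{equation}
The second states that, if each row of \(G_\ell\) touches at most \(\nu\) aggregates, then
\begin{equation}\label{eq:touch}
\Bigl\|\sum_iR_{\omega_i}^\top\bm u_i\Bigr\|_{A_\ell}^2\le\nu\sum_i\|\bm u_i\|_{A_i}^2 .
\end{equation}

We call the aggregates \emph{nested} if the coarse DOFs produced by one aggregate always stay together on the next level.
They are then described by successively coarser partitions \(\mathcal P_0,\dots,\mathcal P_L\) of \(\{1,\dots,n\}\), where \(\mathcal P_L\) has one part.
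Let \(\mathcal P_{-1}\) be the partition into singletons.
Each level-\(\ell\) DOF belongs to a part of \(\mathcal P_{\ell-1}\), which contains the support of its column of \(Q_\ell\).
Each level-\(\ell\) aggregate collects the DOFs lying in one part of \(\mathcal P_\ell\).
The parts may have any size and shape.

\section{General lower bounds}\label{sec:general}

Section~\ref{sec:interface} shows that \eqref{eq:wap} prevents the removal of interface DOFs.
Section~\ref{sec:deloc} shows that a kernel without localized vectors forces fill in every Galerkin hierarchy.

\subsection{Interfaces under a block-Jacobi approximation property}\label{sec:interface}

For \(S\subseteq\{1,\dots,n\}\), let \(D_S\) be the coordinate projector onto \(S\).
If \(S\) is a union of parts of \(\mathcal P_{\ell-1}\), a level-\(\ell\) \emph{interface DOF} of \(S\) is a DOF in \(S\) that shares a row of \(G_\ell\) with a DOF outside \(S\).

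\begin{lemma}[Persistence of interfaces]\label{lem:interface}
Let each row of \(G\) have at most \(\nu\) nonzeros, where \(\nu\ge4\), and apply LS-AMG-DD with nested aggregates.
Put \(\Theta_\ell:=\prod_{j<\ell}(\nu\tau_j)\).
Let \(S\) be a union of parts of \(\mathcal P_{\ell-1}\), and let \(\mathcal Z\) be a subspace such that
\[
\|D_S\bm z\|_A^2>9\,\Theta_\ell\|\bm z\|_A^2\qquad\forall\,\bm z\in\mathcal Z\setminus\{0\}.
\]
Then \(S\) has at least \(\dim\mathcal Z\) interface DOFs on level \(\ell\).
\end{lemma}

\begin{proof}
By nestedness, each row of each \(G_j\) touches at most \(\nu\) aggregates.
Let \(\bm v_0=\bm z\).
Obtain \(\bm v_{j+1}\in\range(Q_{j+1})\) from \(\bm v_j\) by applying the level-\(j\) projectors \(\Pi_i\) to its coefficients.
For \(j<\ell\), the vector \(D_S(\bm v_j-\bm v_{j+1})\) is the sum of the discarded components on the aggregates inside \(S\).
Thus \eqref{eq:wap} and \eqref{eq:touch} give
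\[
\|D_S(\bm v_j-\bm v_{j+1})\|_A^2\le\nu\tau_j\|\bm v_j\|_A^2 ,
\]
and the same bound holds without \(D_S\).
A projector other than \(0\) and \(I\) has the same norm as its complement \cite{szyld}.
Hence \(\|\bm v_{j+1}\|_A^2\le\nu\tau_j\|\bm v_j\|_A^2\), which is also clear in the two exceptional cases.
Since \(\nu\tau_j\ge4\), summation yields
\[
\|\bm v_\ell\|_A\le\Theta_\ell^{1/2}\|\bm z\|_A,\qquad
\|D_S(\bm z-\bm v_\ell)\|_A\le2\,\Theta_\ell^{1/2}\|\bm z\|_A .
\]

Suppose that there are fewer than \(\dim\mathcal Z\) interface DOFs.
The map \(\bm z\mapsto\bm v_\ell\) is linear, so for some nonzero \(\bm z\in\mathcal Z\) the coefficients of \(\bm v_\ell\) vanish on all of them.
Then \(GD_S\bm v_\ell\) and \(G(I-D_S)\bm v_\ell\) have disjoint supports, and \(\|D_S\bm v_\ell\|_A\le\|\bm v_\ell\|_A\).
It follows that \(\|D_S\bm z\|_A\le3\Theta_\ell^{1/2}\|\bm z\|_A\), a contradiction.
\end{proof}

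\subsection{Delocalized kernels and arbitrary interpolation}\label{sec:deloc}

Now suppose that, after reordering rows,
\begin{equation}\label{eq:stiff}
G=\begin{bmatrix}\sqrt\kappa\,G_{\rm s}\\ G_{\rm w}\end{bmatrix},
\end{equation}
with a stiff part \(G_{\rm s}\) and a weak part \(G_{\rm w}\).
The next definition asks that every vector close to \(\ker G_{\rm s}\), unless it is negligible on certain weak rows, is nonzero on many of them.
Those rows must also be independent on the kernel.

\begin{definition}[Delocalized kernel]\label{def:deloc}
Let the rows of \(F\) be nonzero multiples of distinct rows of \(G_{\rm w}\), indexed as in \(G\).
Let \(X\) satisfy \(G_{\rm s}X=0\) and \(\|G_{\rm w}X\|\le\gamma\).
Call a set \(S\) of \(w\) rows of \(F\) \emph{independent} if
\[
\|X^\top F^\top\bm g\|\ge\|\bm g\|/\gamma\qquad\text{whenever }\supp(\bm g)\subseteq S .
\]
The kernel is \emph{\((w,\gamma)\)-delocalized} if, for some such \(F\) and \(X\), an independent set exists and
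\begin{equation}\label{eq:deloc}
\|F\bm v\|\le\gamma\|G_{\rm s}\bm v\|\qquad\text{whenever \(\supp(F\bm v)\) contains no independent set.}
\end{equation}
A block \(b\) is \emph{wide} if \(\mathfrak R_b\) contains an independent set.
\end{definition}

\begin{lemma}\label{lem:narrow}
Assume \eqref{eq:deloc}.
If \(\bm f=F^\top\bm g\) is orthogonal to \(V_b\) for every wide block \(b\), then
\[
\bm f^\top\Badd\bm f\le n_{\rm blk}\gamma^2\|\bm g\|^2/\kappa .
\]
\end{lemma}

\begin{proof}
We have \(\bm f^\top B_b\bm f=\max_{0\ne\bm v\in V_b}(\bm f^\top\bm v)^2/\|\bm v\|_A^2\), which vanishes for wide \(b\).
For any other block and any \(\bm v\in V_b\), the support of \(F\bm v\) lies in \(\mathfrak R_b\).
Hence \(\|F\bm v\|^2\le\gamma^2\|G_{\rm s}\bm v\|^2\le\gamma^2\|\bm v\|_A^2/\kappa\).
Sum over the blocks.
\end{proof}

\begin{theorem}[Fill bound]\label{thm:fill}
Let the kernel be \((w,\gamma)\)-delocalized.
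Every Galerkin hierarchy with \(\lambda_{\min}(\Badd A)>n_{\rm blk}\gamma^6/\kappa\) satisfies
\[
\CA\ge w^2/2,\qquad\CG\ge w^2 .
\]
Both bounds hold with the sums restricted to wide blocks.
\end{theorem}

\begin{proof}
Let \(\bm g\ne0\) be supported in an independent set, and put \(\bm f=F^\top\bm g\) and \(\bm y=X^\top\bm f\).
The vector \(\bm v=X\bm y\) satisfies \(\bm f^\top\bm v=\|\bm y\|^2\) and \(\|\bm v\|_A\le\gamma\|\bm y\|\).
Therefore
\[
\bm f^\top A^{-1}\bm f\ge\|\bm y\|^2/\gamma^2\ge\|\bm g\|^2/\gamma^4 .
\]
Recall that \(\lambda_{\min}(\Badd A)\) is the minimum of \(\bm f^\top\Badd\bm f/\bm f^\top A^{-1}\bm f\) over all \(\bm f\ne0\).
By Lemma~\ref{lem:narrow} and the hypothesis, no \(\bm f\) of the above form is orthogonal to all the wide spaces \(V_b\).

List the wide blocks \(b_1,\dots,b_r\) from the finest level to the coarsest, and put \(s_j:=\sum_{i\le j}|\Omega_{b_i}|\).
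The vectors \(\bm g\) supported in one independent set form a space of dimension \(w\).
Orthogonality to all wide spaces imposes at most \(s_r\) conditions, so \(s_r\ge w\).
Since \(|\mathfrak R_{b_j}|\ge w\), this proves the bound for \(\CG\).

Now fix \(j\), let \(\ell\) be the level of \(b_j\), and choose an independent set \(S\subseteq\mathfrak R_{b_j}\).
The spaces \(V_{b_j},\dots,V_{b_r}\) all lie in \(\range(Q_\ell)\).
The rows of \(FQ_\ell\) indexed by \(S\) vanish outside the columns \(\Omega_{b_j}^+\).
Thus, for \(\bm g\) supported in \(S\), orthogonality to all these spaces follows from \(|\Omega_{b_j}^+|\) conditions.
The earlier wide blocks impose at most \(s_{j-1}\) more.
Consequently \(|\Omega_{b_j}^+|\ge w-s_{j-1}\), and
\[
\CA\ge\sum_{j=1}^r(s_j-s_{j-1})\max\{w-s_{j-1},0\}\ge\int_0^w(w-s)\,ds=\frac{w^2}2 .\qedhere
\]
\end{proof}

\section{Concrete estimates for finite-element problems}\label{sec:concrete}

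All meshes in this section are conforming, shape-regular, quasi-uniform meshes of \((0,1)^3\) with sufficiently small mesh size \(h\).
The matrix \(G\) is obtained by stacking Gram factors of the element matrices, as in \cite{conforming}.
Each element has a bounded number of DOFs and rows, so \(n\asymp h^{-3}\).

\subsection{An upper bound for LS-AMG-DD}

We first record that LS-AMG-DD can reproduce nested dissection \cite{george}.
Assign each DOF to a point of its support.
Choose \(L\) with \(2^{-L}\asymp h\), and let \(\mathcal P_\ell\) be induced by the dyadic cubes of side \(2^{\ell-L}\).

\begin{lemma}\label{lem:upper}
With these aggregates as blocks, LS-AMG-DD has \(\CA=O(n^{4/3})\) for all coefficients and all cutoffs.
If every \(\tau_\ell=1\), its V-cycle with block Gauss--Seidel smoothing has \(O(n)\) steps and satisfies \(E=0\).
\end{lemma}

\begin{proof}
Call a row of \(G_\ell\) \emph{cut} if it touches more than one aggregate.
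Let \(C_i\) be the contribution of the cut rows to \(A_i\).
Their weights are at most \(1/2\), and the other rows touching \(\omega_i\) have weight one and support in \(\omega_i\).
Hence
\[
\tfrac12C_i\preceq A_i-\widetilde S_i\preceq C_i .
\]
The eigenspace for \(\lambda=1\) is therefore \(\ker C_i\), and it is always discarded.
At most \(\operatorname{rank}C_i\) vectors are retained.
Cut rows come from elements near the boundary of the cube, so \(\operatorname{rank}C_i=O(4^\ell)\).
Each level-\(\ell\) aggregate thus has \(O(4^\ell)\) DOFs, and it shares rows with \(O(1)\) other aggregates.
This gives \(\CA\le C\sum_\ell8^{L-\ell}16^\ell=O(n^{4/3})\).

If \(\tau_\ell=1\), the discarded space is exactly \(\ker C_i\).
It is \(A_i\)-orthogonal to the retained space.
It is also \(A_\ell\)-orthogonal to every other aggregate, because the cut rows annihilate it.
So the discarded spaces and \(\range(P_\ell)\) form an \(A_\ell\)-orthogonal decomposition of the level.
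A block solve removes the error in its own discarded space and otherwise changes only the component in \(\range(P_\ell)\).
One sweep therefore maps the error into \(\range(P_\ell)\), and induction over the levels gives \(E=0\).
\end{proof}

\subsection{Constant-coefficient \(H(\operatorname{curl})\) and \(H(\operatorname{div})\) problems}

On a tetrahedral mesh, consider
\begin{equation}\label{eq:derham}
a(\bm u,\bm u)=\alpha\|\mathrm d\bm u\|_{L^2}^2+\|\bm u\|_{L^2}^2,
\qquad \mathrm d\in\{\operatorname{curl},\operatorname{div}\},
\end{equation}
with lowest-order N\'ed\'elec or Raviart--Thomas elements in their standard bases.
The DOFs are the \(k\)-simplices of the mesh, with \(k=1\) or \(k=2\), so we may take \(\nu=6\).
Boundary conditions may be natural, essential, or imposed by nonnegative boundary penalties.

Let \(\mathcal D':=(1/4,3/4)^3\), and let \(\mathcal I\) be the set of DOFs of tetrahedra contained in \(\mathcal D'\).
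Then \(|\mathcal I|\ge cn\).
For a set \(S\) of DOFs, put \(\beta(S):=\min\{|\mathcal I\cap S|,|\mathcal I\setminus S|\}\).

\begin{lemma}\label{lem:cut}
For every \(S\) there is a subspace \(\mathcal Z\) of dimension at least \(c\beta(S)^{2/3}\) on which
\[
\|D_S\bm z\|_A^2\ge c\,\alpha h^{-2}\|\bm z\|_A^2 .
\]
\end{lemma}

\begin{proof}
Assume \(\beta:=\beta(S)\ge1\).
Call a tetrahedron \emph{full}, \emph{empty}, or \emph{mixed} according as all, none, or some but not all of its DOFs lie in \(S\).
We claim that at least \(c\beta^{2/3}\) mixed tetrahedra meet \(\mathcal D'\).

This is clear if \(\beta/12\) of them are contained in \(\mathcal D'\).
Otherwise \(\mathcal D'\) contains at least \(\beta/12\) full and \(\beta/12\) empty tetrahedra.
By the relative isoperimetric inequality in a cube, the union of the full tetrahedra has boundary area at least \(c(\beta h^3)^{2/3}\) inside \(\mathcal D'\).
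Two tetrahedra that share a face share a DOF, so each face of this boundary belongs to a mixed tetrahedron.
The claim follows.

In each mixed tetrahedron, choose two \(k\)-faces that share a \((k-1)\)-face \(\sigma\), exactly one of them in \(S\).
Let \(\phi_\sigma\) be the nodal function of \(\sigma\) if \(k=1\), and its edge function if \(k=2\).
Let \(\bm z_\sigma\) be the gradient or curl of \(\phi_\sigma\), respectively.
Then \(\mathrm d\bm z_\sigma=0\), and \(\bm z_\sigma\) has coefficients \(\pm1\) on the \(k\)-simplices containing \(\sigma\) and zero elsewhere.

The two chosen faces span a \((k+1)\)-simplex, and they are its only \(k\)-faces containing \(\sigma\).
The integral of \(\mathrm d(D_S\bm z_\sigma)\) over this simplex is therefore \(\pm1\).
The support of \(\bm z_\sigma\) avoids the boundary, so scaling gives
\[
\|\bm z_\sigma\|_A^2\le Ch^{3-2k},\qquad\|D_S\bm z_\sigma\|_A^2\ge c\,\alpha h^{1-2k}.
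\]
By shape regularity, a fixed fraction of the mixed tetrahedra yield vectors \(\bm z_\sigma\) supported on pairwise disjoint sets of elements.
These vectors are mutually \(A\)-orthogonal, and so are the vectors \(D_S\bm z_\sigma\).
Their span is the required \(\mathcal Z\).
\end{proof}

\begin{theorem}[Size of LS-AMG-DD]\label{thm:derham}
There are constants \(c_0,c>0\), depending only on the regularity of the mesh, with the following property.
Apply LS-AMG-DD to \eqref{eq:derham} with any nested aggregates, and let \(0\le\ell\le L\) satisfy
\begin{equation}\label{eq:cutoffs}
\prod_{j<\ell}6\tau_j\le c_0\alpha h^{-2}.
\end{equation}
Then every union \(S\) of parts of \(\mathcal P_{\ell-1}\) has at least \(c\beta(S)^{2/3}\) interface DOFs on level \(\ell\), and
\[
\CA\ge c\,n^{4/3}|\mathcal P_\ell|^{-1/3}.
\]
If \eqref{eq:cutoffs} holds for \(\ell=L\), then some aggregate has at least \(cn^{2/3}\) DOFs, and \(\CA\ge cn^{4/3}\).
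\end{theorem}

\begin{proof}
The first claim combines Lemmas~\ref{lem:interface} and~\ref{lem:cut}.
It holds on all levels \(j\le\ell\), since the product in \eqref{eq:cutoffs} is increasing.
Note also that \(\CA\) is at least the sum of \(|\omega|^2\) over all aggregates \(\omega\).

Suppose that a part of \(\mathcal P_\ell\) contains more than two thirds of \(\mathcal I\), as it must when \(\ell=L\).
Take the first level \(j\ge0\) with such a part.
Each of its subparts in \(\mathcal P_{j-1}\) contains at most two thirds of \(\mathcal I\).
Some union \(S\) of these subparts therefore has \(\beta(S)\ge|\mathcal I|/3\).
The corresponding level-\(j\) aggregate contains the interface DOFs of \(S\), so it has at least \(cn^{2/3}\) DOFs.

Otherwise \(\beta(S)\ge|\mathcal I\cap S|/2\) for every \(S\in\mathcal P_\ell\).
The first claim and H\"older's inequality then give
\[
\CA\ge c\sum_{S\in\mathcal P_\ell}|\mathcal I\cap S|^{4/3}\ge c\,|\mathcal I|^{4/3}|\mathcal P_\ell|^{-1/3}.\qedhere
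\]
\end{proof}

By Lemma~\ref{lem:upper}, the exponent \(4/3\) is sharp.
A polynomial loss remains when \(\alpha\) is fixed.

\begin{corollary}
Suppose that \(c_0\alpha h^{-2}\ge1\), and that \(\tau_\ell\le\tau\) and \(|\mathcal P_\ell|\le2^{-\ell}n\) for all \(\ell\).
Then
\[
\CA/n\ge c\min\bigl\{n^{1/3},(\alpha h^{-2})^{\vartheta}\bigr\},\qquad
\vartheta:=\frac{\log2}{3\log(6\tau)} .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:derham} with the largest \(\ell\le L\) for which \((6\tau)^\ell\le c_0\alpha h^{-2}\).
\end{proof}

\subsection{Two-phase isotropic elasticity}

Divide the cube into \(N^3\) equal voxels, clamp its boundary, and use trilinear elements with exact integration for
\begin{equation}\label{eq:elast}
a(\bm u,\bm u)=\int e(\bm x)\bigl(2\mu_0|\varepsilon(\bm u)|^2+\lambda_0(\operatorname{div}\bm u)^2\bigr)\,d\bm x .
\end{equation}
Here \(\varepsilon(\bm u)\) is the symmetric gradient, \(\mu_0>0\) and \(\lambda_0\ge0\) are fixed, and \(n=3(N-1)^3\).
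The modulus \(e\) equals \(\kappa\) on the \emph{stiff} voxels and \(1\) on the \emph{soft} voxels.
Each element factor has at most \(24\) rows.
Then \(G\) has the form \eqref{eq:stiff}, and \(G_{\rm s}\bm v=0\) exactly when \(\bm v\) is an infinitesimal rigid motion on each stiff voxel.

We rescale the voxels to unit side, which multiplies \(A\) by a scalar.
Voxel \((i,j,k)\) means \([i,i+1]\times[j,j+1]\times[k,k+1]\).
We write \(O^*(\eta)\) for a quantity bounded by \(n^C\eta\).

The construction has two steps.
We first realize a sparse system of equations as a linkage of stiff bodies, and then choose a system whose solutions have large support.

\subsubsection{Linkages}

A \emph{midpoint system} has real unknowns \(\theta_i\), some of which are pinned to zero, and equations \(\theta_i+\theta_k=2\theta_j\) in three distinct unknowns.

\begin{lemma}[Realization]\label{lem:linkage}
Consider a midpoint system with \(O(M)\) unknowns, each occurring in a bounded number of equations.
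For \(N\ge C\sqrt M\) there is a set of stiff voxels with the following properties.
Each unpinned unknown \(i\) has its own soft voxel, called its sensor, and a row of that voxel's Gram factor.
A multiple \(\bm f_i^\top\) of this row, by a factor of modulus between \(c\) and \(C\), satisfies:
\begin{enumerate}
\item[(i)] Every solution \(\bm\theta\) extends linearly to a vector \(\bm v\) with \(G_{\rm s}\bm v=0\), \(\bm f_i^\top\bm v=\theta_i\), and \(\|\bm v\|=O^*(\|\bm\theta\|)\).
If \(\theta_i=0\), then \(\bm v\) vanishes on sensor \(i\).
\item[(ii)] For every \(\bm v\), the values \(\theta_i:=\bm f_i^\top\bm v\), together with zeros for the pinned unknowns, satisfy each equation up to \(O^*(\|G_{\rm s}\bm v\|)\).
\end{enumerate}
\end{lemma}

\begin{proof}
We use two arrays of sites \((r,s)\in\{1,\dots,q\}^2\), one at the bottom and one at an odd height \(z\).
Both \(q\) and \(z\) are \(O(\sqrt M)\).

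\emph{Unknowns.}
Give each unknown consecutive bottom sites \((r,s),\dots,(r,s')\), one for each of its occurrences and at least one in all.
Its \emph{foot} consists of the stiff voxels \((6r,j,1)\) with \(6s\le j\le6s'\).
Its \emph{pedestal} is the stiff voxel \((6r-1,6s,0)\).
The pedestal is clamped along its bottom face and meets the foot in one edge parallel to \(\bm e_2\), which acts as a hinge.
The sensor is the voxel \((6r,6s,0)\).
For a pinned unknown we make this voxel stiff, which clamps the foot.

\emph{Equations.}
Give each equation \(\theta_{-1}+\theta_1=2\theta_0\) three top sites \((r,s+k)\), where \(k=-1,0,1\).
For each \(k\), add a stiff \emph{post} and a stiff \emph{link}, namely the voxels
\[
(6r,\ 6(s+k),\ z-1)\qquad\text{and}\qquad(6r+1,\ 6(s+k)+1,\ z).
\]
They share only the node \(\bm p_k:=(6r+1,6(s+k)+1,z)\).
Add also a \emph{lever}, made of the stiff voxels \((6r+2,j,z-1)\) with \(6s-5\le j\le6s+7\).
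The lever does not touch the posts.
It meets link \(k\) in the edge from \(\bm p_k+\bm e_1\) to \(\bm p_k+\bm e_1+\bm e_2\).

\emph{Routing.}
We join each post to its bottom site by a face-connected path of stiff voxels.
Regard the voxels with three even indices as the vertices of a cubic lattice, and those with one odd index as its edges.
Vertex-disjoint lattice paths then share no mesh node.
The path for bottom site \((r,s)\) starts at \((6r,6s,2)\).

Extend the required matching of sites to a permutation of the array.
By Hall's theorem, it is a product of three permutations that act within rows, within columns, and within rows.
A permutation within row \(r\) is routed in the three planes with first index \(6r\), \(6r+2\), and \(6r+4\).
Each path rises in the first plane to a height of its own, crosses to the second plane, and runs to its target position.
It then crosses to the third plane, rises to a common height above all the others, and returns to the first plane.
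These paths are vertex-disjoint and use height \(O(q)\).
Columns are treated in the same way.
We place all horizontal segments at heights between \(4\) and \(z-3\), and omit unused paths.

The foot, paths, and posts of an unknown now form one face-connected \emph{body}.
Bodies, pedestals, links, and levers touch each other only as described above.
For \(N\ge C\sqrt M\), only the pedestals and the pinning voxels touch the boundary.

\emph{Proof of} (i).
Give the body of unknown \(i\), with first bottom site \((r,s)\), the motion
\begin{equation}\label{eq:rot}
\theta_i\,(x_3-1,\ 0,\ 6r-x_1),
\end{equation}
which vanishes on its hinge.
The bottom nodes of its sensor are clamped, and the top nodes lie on the body.
The displacement of the sensor is therefore \(\theta_i\) times a fixed nonrigid mode.
Some row of the element factor has modulus at least \(c\) on this mode.
Normalize that row to obtain \(\bm f_i^\top\bm v=\theta_i\).

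For an equation at the top sites \((r,s+k)\), put \(\psi:=(\theta_1-\theta_0)/6\) and give its lever the rigid motion
\[
(z-1)\bigl(\theta_0+\psi(x_2-6s-1),\ -\psi(x_1-6r-1),\ 0\bigr).
\]
At \(\bm p_k\) this formula has the value \(((z-1)\theta_k,0,0)\).
It agrees there with the motion of the adjacent body in the first two components.
Give link \(k\) the lever's motion plus a multiple of \((x_3-z,0,6r+2-x_1)\).
This last field vanishes on the edge shared with the lever and equals \(\bm e_3\) at \(\bm p_k\), so the third component can be matched.
Set all remaining nodal values to zero.
The resulting \(\bm v\) satisfies (i).

\emph{Proof of} (ii).
Put \(\eta:=\|G_{\rm s}\bm v\|\).
On each stiff voxel, \(\bm v\) is within \(C\eta\) of a rigid motion.
For face-adjacent stiff voxels, these motions differ by at most \(C\eta\) at four non-collinear nodes, and hence by at most \(CN\eta\) throughout the cube.
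Summing along paths shows that \(\bm v\) is within \(O^*(\eta)\) of one rigid motion on each body and each lever.
It also shows that \(\bm v=O^*(\eta)\) on pedestals and pinned bodies.

An unpinned body thus moves by \(O^*(\eta)\) at both ends of its hinge.
Its motion is \eqref{eq:rot} up to \(O^*(\eta)\) for some angle.
The sensor reads this angle up to \(O^*(\eta)\), so we may take it to be \(\theta_i=\bm f_i^\top\bm v\).

The first component of a rigid motion is constant in the direction \(\bm e_1\).
Applying this to link \(k\) gives
\[
v_1(\bm p_k+\bm e_1)=v_1(\bm p_k)+O^*(\eta)=(z-1)\theta_k+O^*(\eta).
\]
The three nodes \(\bm p_k+\bm e_1\) are equally spaced on a line and lie on the lever.
Rigid motions are affine, so \(\theta_{-1}+\theta_1-2\theta_0=O^*(\eta)\).
\end{proof}

\subsubsection{A system with delocalized solutions}

We use the following property of sparse expanders \cite[Theorem 1]{bgiks}.
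There are constants \(d\in\mathbb N\) and \(\delta\in(0,1)\) such that, for every large even \(M\), some \(H\in\{0,1\}^{(M/2)\times M}\) has \(d\) ones per column and satisfies
\begin{equation}\label{eq:rip}
\|H\bm x\|_1\ge\tfrac d2\|\bm x\|_1\qquad\text{whenever }|\supp(\bm x)|\le\delta M .
\end{equation}
One may take any \(H\) in which every \(s\le\delta M\) columns together touch at least \(3ds/4\) rows.
A random choice has this property with positive probability.

\begin{lemma}\label{lem:deloc}
For every large \(N\) there is a set of stiff voxels for which the kernel is \((w,\gamma)\)-delocalized with \(w\ge cN^2\) and \(\gamma\le n^C\).
\end{lemma}

\begin{proof}
Choose an even \(M\asymp N^2\) small enough for Lemma~\ref{lem:linkage}, and put \(k:=\dim\ker H\ge M/2\).
Take a basis matrix of \(\ker H\) and a \(k\times k\) submatrix of largest absolute determinant.
Reorder the columns of \(H\) so that this submatrix consists of the first \(k\) rows.
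By Cramer's rule, \(\ker H=\range(Y)\) for a matrix \(Y\) whose first \(k\) rows form the identity and whose entries have modulus at most one.
Let \(\sigma(i):=i\) for \(i\le k\), and \(\sigma(i):=i-k\) for \(k<i\le M\).

Take unknowns \(\bm u,\bm u',\bm a,\bm a'\in\mathbb R^M\), subject to
\[
H\bm u=H\bm u'=0,\qquad u_i+u'_{\sigma(i)}=2a_i,\qquad u'_i+u_{\sigma(i)}=2a'_i .
\]
To impose a row of \(H\), pad its terms to a power of two with pinned unknowns, average them along a binary tree, and pin the root.
This gives a midpoint system with \(O(M)\) unknowns and bounded occurrences.
Its solutions are parametrized by \(\bm u=Y\bm x\) and \(\bm u'=Y\bm x'\), where \(\bm x,\bm x'\in\mathbb R^k\).

Realize the system by Lemma~\ref{lem:linkage}.
Let \(X\) map \((\bm x,\bm x')\) to the extension in (i).
Then \(G_{\rm s}X=0\), and \(\|X\|\) and \(\|G_{\rm w}X\|\) are at most \(n^C\).
Let \(F\) consist of the sensor rows of six groups of unknowns:
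\[
(u_i)_{i\le k},\quad(u'_i)_{i\le k},\quad(a_i)_{i\le k},\quad(a_i)_{i>k},\quad(a'_i)_{i\le k},\quad(a'_i)_{i>k}.
\]
The row of \(FX\) for \(u_i\) is \((\bm e_i^\top,0)\), and the row for \(a_i\) is \(\tfrac12(\bm e_i^\top Y,\bm e_{\sigma(i)}^\top)\).
The primed rows are analogous, and \(\sigma\) is injective within each group.
Hence \(\|X^\top F^\top\bm g\|\ge\|\bm g\|/2\) whenever \(\bm g\) is supported in one group.
With \(w:=\lfloor\delta M/12\rfloor\le k\) and \(\gamma\ge2\), any \(w\) rows of one group are independent.

Suppose that \(\supp(F\bm v)\) contains no independent set.
It then has fewer than \(6w\le\delta M/2\) elements.
Put \(\eta:=\|G_{\rm s}\bm v\|\), and let \(\bm u,\bm u',\bm a,\bm a'\) denote the sensor readings of \(\bm v\).
By (ii),
\[
\|H\bm u\|_1=O^*(\eta),\qquad u_i=2a_i-u'_{\sigma(i)}+O^*(\eta).
\]
Since \(\sigma\) is at most two-to-one, both \(a_i\) and \(u'_{\sigma(i)}\) vanish for all but at most \(\delta M\) indices \(i\).
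So \(\bm u\) is within \(O^*(\eta)\) of a vector with at most \(\delta M\) nonzeros.
Applying \eqref{eq:rip} to that vector gives \(\|\bm u\|=O^*(\eta)\).
The same argument bounds \(\bm u'\), and the midpoint equations then bound \(\bm a\) and \(\bm a'\).
This proves \eqref{eq:deloc}.
\end{proof}

\subsubsection{The lower bound}

\begin{theorem}[Size of any robust Galerkin hierarchy]\label{thm:main}
There are constants \(c,C>0\) such that, for every large \(N\), some set of stiff voxels in \eqref{eq:elast} has the following property.
For every \(\kappa\ge1\), every Galerkin hierarchy with
\[
\min\{\CA,\CG\}<c\,n^{4/3}
\]
satisfies \(\lambda_{\min}(\Badd A)\le n^C/\kappa\).
Consequently, \(\Badd A\) has condition number at least \(\kappa/n^C\), and every cycle with \(t\) steps satisfies
\[
\|E\|_A\ge1-6t^2n^C/\kappa .
\]
\end{theorem}

\begin{proof}
Use the voxels of Lemma~\ref{lem:deloc}, and choose \(c\le1\) with \(cn^{4/3}\le w^2/2\).
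Every block contributes at least one to each size, so \(n_{\rm blk}\le n^{4/3}\).
Theorem~\ref{thm:fill} gives \(\lambda_{\min}(\Badd A)\le n^{4/3}\gamma^6/\kappa\).
The remaining claims follow from \(\lambda_{\max}(\Badd A)\ge1\) and Lemma~\ref{lem:cycle}.
\end{proof}

Combining this with Lemma~\ref{lem:upper} determines the optimal size.

\begin{corollary}
For the material and the constant \(C\) of Theorem~\ref{thm:main}, let \(\kappa\ge n^{C+5}\).
Among hierarchies that have a cycle with at most \(n^2\) steps and \(\|E\|_A\le1/2\), the least value of \(\CA\) is \(\Theta(n^{4/3})\).
LS-AMG-DD attains this order.
Any such hierarchy with blocks of bounded size and bounded overlap satisfies
\[
\sum_\ell\nnz(|G_\ell|^\top|G_\ell|)=\Omega(n^{4/3}),\qquad\sum_\ell\nnz(G_\ell)=\Omega(n^{4/3}).
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:fill} charges only wide blocks.
Such a block touches \(cN^2\) sensors in one plane, so its support has diameter comparable to that of the domain.
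Provided \(n_{\rm blk}\) is polynomial in \(n\), the conclusion therefore persists when all solves on smaller subdomains are free.
\end{remark}

\subsection{Conjugate gradient acceleration}

A large condition number need not slow the conjugate gradient (CG) method if the eigenvalues are clustered.
We exclude this by giving the sensors different moduli.
Fix \(p\ge0\), and consider SPD preconditioners \(B\approx A^{-1}\) such that
\begin{equation}\label{eq:B}
n^{-p}\|A\|^{-1}I\preceq B\preceq n^p\Badd .
\end{equation}
By Lemma~\ref{lem:cycle}, the upper bound holds for symmetric cycles with polynomially many steps.
It also permits inexact or non-Galerkin solves that exceed the exact ones by at most a polynomial factor overall.
The lower bound says that \(B\) is not much weaker than a Richardson step.

\begin{theorem}[Iteration count]\label{thm:cg}
For fixed \(p\) and every large \(N\), there is a voxelwise modulus in \eqref{eq:elast}, of contrast \(\exp(O(n^{2/3}\log n))\), with the following property.
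For every Galerkin hierarchy and every \(B\) satisfying \eqref{eq:B}, there is an initial error for which preconditioned CG, in exact arithmetic, needs at least \(c\,n^{4/3}/\CG\) iterations to halve the \(A\)-norm of the error.
\end{theorem}

\begin{proof}
Use the construction of Lemma~\ref{lem:deloc}.
For \(i\le k\), give the sensor of \(u_i\) the modulus \(\rho^i\), and put \(\kappa:=\rho^k\).
Here \(\rho\) is a power of \(n\) chosen below.
We keep \(F\) and \(X\) as before, so \eqref{eq:deloc} and Lemma~\ref{lem:narrow} still hold.
At least one iteration is always needed, so we may assume that \(n_{\rm blk}\le\CG\le n^{4/3}\).

Let \(r\le\CG/w\) be the total number of DOFs in the wide blocks, counted with multiplicity.
Fix \(j\ge1\) with \(j+r\le k\).
There is a unit vector \(\bm g\), supported on the sensors of \(u_j,\dots,u_{j+r}\), for which \(\bm f:=F^\top\bm g\) is orthogonal to all wide spaces.
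Put \(\xi:=\rho^{j+r}/\kappa\).
We claim that, for some power \(\Lambda\) of \(n\) independent of \(\rho\),
\begin{equation}\label{eq:moments}
\bm f^\top B\bm f\le\frac\Lambda\kappa,\qquad
\bm f^\top A^{-1}\bm f\le\frac\Lambda{\rho^j},\qquad
\bm f^\top(A+\xi B^{-1})^{-1}\bm f\ge\frac1{\Lambda\rho^{j+r}} .
\end{equation}

The first bound follows from Lemma~\ref{lem:narrow} and \eqref{eq:B}.
The second holds because the chosen sensors have modulus at least \(\rho^j\), so that \((\bm f^\top\bm v)^2\le C\rho^{-j}\|\bm v\|_A^2\) for all \(\bm v\).
For the third, regard \(\bm g\) as a vector in \(\mathbb R^k\) and take \(\bm v=X(\bm g,0)\).
Then \(\bm f^\top\bm v=1\) and \(\|\bm v\|\le n^C\).
This vector has no strain in any voxel of modulus greater than \(\rho^{j+r}\), and \(B^{-1}\preceq Cn^p\kappa I\).
Hence \(\bm v^\top(A+\xi B^{-1})\bm v\le\Lambda\rho^{j+r}\), which proves the claim.

Let \(\mu\) be the spectral measure of \(B^{1/2}AB^{1/2}\) associated with \(B^{1/2}\bm f\).
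The three quantities in \eqref{eq:moments} are the integrals of \(1\), \(1/\lambda\), and \(1/(\lambda+\xi)\) against \(\mu\).
Put \(\lambda_-:=\rho^{j-1}/\kappa\) and \(\lambda_+:=\rho^{j+r+1}/\kappa\).
If \(BA\) had no eigenvalue in \([\lambda_-,\lambda_+]\), then
\[
\int\frac{d\mu}{\lambda+\xi}\le\frac{\lambda_-}\xi\int\frac{d\mu}\lambda+\frac1{\lambda_+}\int d\mu\le\frac{2\Lambda}{\rho^{j+r+1}} .
\]
Choose \(\rho>\max\{2\Lambda^2,8n\}\), so that this contradicts \eqref{eq:moments}.
Taking \(j=1,\ 1+(r+3),\dots\) now gives \(J:=\lfloor k/(r+3)\rfloor\) eigenvalues \(\lambda_1<\dots<\lambda_J\) of \(BA\) with successive ratios at least \(\rho\).

If \(J\ge1\), let the initial error be the sum of corresponding \(A\)-normalized eigenvectors.
After \(t\le n\) iterations, the error has been multiplied by \(\pi(BA)\), where \(\pi\) is a polynomial of degree at most \(t\) with \(\pi(0)=1\).
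If the error has been halved, then \(|\pi(\lambda_i)|<3/4\) for at least \(J/2\) indices \(i\).

For each such \(i\), the polynomial has a root \(\zeta\) with \(\lambda_i/2\le|\zeta|\le4t\lambda_i\).
Indeed, smaller roots contribute factors \(|1-\lambda_i/\zeta|>1\), and larger roots together contribute at least \((1-\frac1{4t})^t\ge\frac34\).
These annuli are disjoint because \(\rho>8n\).
Thus \(t\ge\max\{1,J/2\}\ge ck/(r+3)\), also when \(J=0\).

Finally, \eqref{eq:B} makes \(\Badd\) nonsingular, so \(\CG\ge n\ge w\) and \(r+3\le4\CG/w\).
Since \(kw\ge cn^{4/3}\), the theorem follows.
\end{proof}

For example, take any hierarchy with \(O(\log n)\) levels, blocks of bounded size and overlap, and boundedly many basis functions per element on each level.
It has \(\CG=O(n\log n)\), so under \eqref{eq:B} it needs \(\Omega(n^{1/3}/\log n)\) iterations on this material.

\section{Comparison with earlier lower bounds and robustness conditions}\label{sec:compare}

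\paragraph{Elimination orderings.}
Lower bounds on fill for grid problems go back to George \cite{george} and to Hoffman, Martin, and Rose \cite{hmr}; see also \cite{lrt}.
They concern exact elimination, and multigrid escapes them for Poisson's equation by changing the basis and solving approximately.
Theorem~\ref{thm:main} allows both freedoms and recovers the three-dimensional exponent.
The balanced-cut argument in Theorem~\ref{thm:derham} is adapted from this literature.

\paragraph{Kernel decompositions.}
It is well known that parameter-robust subspace correction requires the kernel to decompose among the subspaces \cite{schoberl,lwxz}.
Lemma~\ref{lem:narrow} is a quantitative dual form of this principle.
Theorem~\ref{thm:fill} adds a count of the coupling that such a decomposition creates across all levels.
For scalar diffusion, the stiff kernel is spanned by disjointly supported indicator functions, so this obstruction is absent.
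That gradients can make two-level spectral coarse spaces large in \(H(\operatorname{curl})\) is also known; see \cite{bootland}.
Theorem~\ref{thm:derham} shows that, under \eqref{eq:cutoffs}, neither recursion nor the shape of nested aggregates removes this effect.

\paragraph{Encoding linear systems.}
Kyng and Zhang \cite{kz} reduced general linear systems to truss and other structured systems.
Their result is conditional on the difficulty of general systems and applies to all algorithms.
Ours is unconditional and holds on a uniform grid, but applies to a specified class of methods.
Kelner, Koehler, Meka, and Rohatgi \cite{kkmr} used grid-supported semidefinite matrices with dense kernels to prove lower bounds for preconditioned sparse regression.
The idea of encoding equations in a mechanical structure is therefore not new, nor is the use of a dense kernel as an obstruction.
The system in Lemma~\ref{lem:deloc} is built on an expander code \cite{ss,bgiks}, and the layout of \(M\) connections in volume \(O(M^{3/2})\) follows Kolmogorov and Barzdin \cite{kb}.

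\section{Conclusion}\label{sec:conclusion}

The block-Jacobi approximation property behind the robustness of LS-AMG-DD also constrains its size.
With nested aggregates and cutoffs satisfying \eqref{eq:cutoffs} on all levels, the solver is as large as nested dissection on lowest-order \(H(\operatorname{curl})\) and \(H(\operatorname{div})\) problems in three dimensions.
A scalable version for these problems must give up nestedness or select its modes by a different criterion.
For high-contrast isotropic elasticity, no change of interpolation helps in the worst case: the optimal size of a robust Galerkin hierarchy is \(\Theta(n^{4/3})\).

These statements have limits.
The size \(\CA\) ignores cancellation in \(G_\ell^\top G_\ell\) and treats block rows as dense, and we do not bound the arithmetic cost of arbitrary preconditioners.
The elastic material is a worst-case construction that relies on contacts along edges and at vertices, and we have not optimized the exponent of its contrast.
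Restricted additive Schwarz is not among the steps in Theorem~\ref{thm:main}, although Theorem~\ref{thm:derham} does not depend on how the blocks are used.
Whether the iteration bound of Theorem~\ref{thm:cg} holds at polynomial contrast, or with \(\CA\) in place of \(\CG\), is left open.

\end{document}
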